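\documentclass[12pt]{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\nk}[1]{\lVert#1\rVert_{(k)}}
\newcommand{\ns}[1]{\lVert#1\rVert_{\Sigma}}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{asmp}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem*{remark}{Remark}

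\title{Optimal Width for the Convergence of Adversarial Training in Deep ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial training alternates an attack with a gradient step on the attacked examples. For ReLU networks with $H$ layers and $d$ inputs, Gao et al.\ \cite{gao} proved that a projected version of this method comes within $\epsilon$ of the best robust loss in a ball of radius $R$ around the initialization. Their theorem needs width of order $\max\{H^{16}R^9/\epsilon^7,d^2\}$. This paper finds the optimal dependence on $H$, $R$ and $\epsilon$, up to logarithmic factors. We show that width $\tO(H^{10}R^8/\epsilon^6+H^2R^2d/\epsilon^2)$ suffices for every attack, with no projection. We then show that $d$ can be replaced by the logarithm of the sample size, unless the ball contains no robust classifier. Finally, at every depth, we give four data points on which the guarantee fails at width $H^{10}R^8/(\epsilon^6\,\mathrm{polylog})$, with or without projection. The proofs control the activation changes of all layers together, as one sparse vector.
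\end{abstract}

\section{Introduction}

Small perturbations of the input can change the prediction of a neural network \cite{szegedy}. The standard defense is adversarial training \cite{madry}: an attack algorithm perturbs each training example, and the weights take a gradient step on the perturbed data. The attack is usually a heuristic and may depend discontinuously on the weights, so the usual convergence theory does not apply.

Gao, Cai, Li, Wang, Hsieh and Lee \cite[Theorem 4.1]{gao} gave a guarantee for an arbitrary attack on a deep ReLU network of width $m$. Let $B(R)$ be the set of weights whose layers are each within Frobenius distance $R/\sqrt m$ of the initialization. They showed that if
\begin{equation}\label{eq:old}
m=\Omega\big(\max\{H^{16}R^9/\epsilon^7,\ d^2\}\big),
\end{equation}
then gradient descent projected onto $B(R)$ reaches a network whose loss under the attack is within $\epsilon$ of the best robust loss in $B(R)$. They asked whether the projection can be removed. Later work removed it for two-layer ReLU networks \cite{zhang,litelgarsky}. To our knowledge, \eqref{eq:old} has remained the best stated bound for deep networks, and no matching lower bound was known.

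In this paper we ask how wide the network has to be for this guarantee. We prove the following.
\begin{itemize}
\item Width $\tO(H^{10}R^8/\epsilon^6+H^2R^2d/\epsilon^2)$ suffices for plain gradient descent, for every attack and every convex Lipschitz loss. The number of steps is $O(H^2R^2/\epsilon^2)$ (Theorem~\ref{thm:main}).
\item The dimension can be dropped whenever $B(R)$ contains a robust classifier. With $n$ examples and width $\tO(H^{10}R^8/\epsilon^6+H^2R^2\log n/\epsilon^2)$, either the same guarantee holds, or there is one perturbation set on which every network in $B(R)$ takes values above $HR$ and below $-HR$ (Theorem~\ref{thm:free}). Here $d$ may be much larger than $m$.
\item The term $H^{10}R^8/\epsilon^6$ is optimal up to logarithmic factors, jointly in all three parameters. This holds both for the projected algorithm of \cite{gao} and for plain gradient descent (Theorem~\ref{thm:lower}).
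\end{itemize}

\section{Related Work}

\paragraph{Convergence of Adversarial Training}
We take the model from \cite{gao}, along with the idea of treating the attack as the adversary of an online learning problem. The exponents $9$ and $7$ in \eqref{eq:old} absorb logarithms, and the dependence $R^8/\epsilon^6$ is already implicit in that proof. Zhang et al.\ \cite{zhang} analyze two-layer ReLU networks without projection and show that the robust loss becomes small on separated data. Li and Telgarsky \cite{litelgarsky} bound the adversarial test error of two-layer ReLU networks under an optimal attack. Both works need width polynomial in $d$, and neither treats deep networks.

\paragraph{Deep ReLU Networks near Initialization}
The basic perturbation bounds are due to Allen-Zhu, Li and Song \cite{als} and Zou et al.\ \cite{zou}. From these works we borrow the use of nets of sparse vectors and the counting of neurons near their kinks. Conditioning on the forward pass to analyze the backward pass is also standard; see \cite{arora}. For non-adversarial training with the logistic loss, Chen et al.\ \cite{chen} need width proportional to $H^{22}$. Li, Lei, Guo and Ying \cite{llgy} reduce this to $H^{16}$ by proving a linearization error of $\tO(H^{8/3}R^{4/3}m^{-1/6})$ at the training points. Our error is $\tO(H^{5/3}R^{4/3}m^{-1/6})$ at such points, and uniformity over the sphere adds only $\tO(HR\sqrt{d/m})$. Sparse combinations of preactivation gradients from several layers also appear in \cite{mixtures}, with constants that depend on the depth. To avoid projection we track the distance to the comparator, as in \cite{jt,chen,llgy} and in the smooth two-layer analysis of \cite{gao}.

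\paragraph{Adversarial Examples near Initialization}
Random ReLU networks have adversarial examples in small Euclidean balls \cite{daniely,bbc}, and so do two-layer networks in the lazy regime \cite{wang}. We prove a statement of this type for perturbation sets of arbitrary shape, and use it to remove the dimension from the convergence theorem.

\paragraph{Lower Bounds on the Width}
Ji and Telgarsky \cite{jt} and Munteanu et al.\ \cite{munteanu} prove width lower bounds for two-layer networks in terms of the margin. The cancellation among four nearby points with XOR labels appears in \cite{jt}. We use such a configuration at a scale where many neurons do distinguish the points, and we follow the whole trajectory of a deep network.

\section{Preliminaries}

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$ and $\cS$ for the unit sphere of $\R^d$. The norm $\norm{\cdot}$ is Euclidean for vectors and spectral for matrices, and $\norm{\cdot}_F$ is the Frobenius norm. For a tuple of matrices $V=(V^1,\dots,V^H)$ we put $\ns{V}=\sum_h\norm{V^h}$, so $\ns V\le\sqrt H\norm V_F$. The Gaussian width of $\cT\subset\R^d$ is $w(\cT)=\E\sup_{v\in\cT}\ip gv$, where $g\sim\cN(0,I)$. The letters $C,c$ denote positive absolute constants that may change between occurrences. We assume $m\ge3$, and $\tO$ hides powers of $\log m$.

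\subsection{Deep Neural Networks}
We use the network of \cite{gao}. With $\sigma(s)=\max\{s,0\}$,
\[
x^0=Ax,\qquad z^h=W^hx^{h-1},\qquad x^h=\sigma(z^h)\quad(h\in[H]),\qquad f(W,x)=a^\top x^H .
\]
The entries of $A\in\R^{m\times d}$ and of the initial matrices $W_0^h\in\R^{m\times m}$ are $\cN(0,2/m)$, those of $a\in\R^m$ are $\cN(0,1)$, and all are independent. Only $W=(W^1,\dots,W^H)$ is trained. Gradients are computed by the chain rule with $\sigma'(0)=1$. The comparison class is
\[
B(R)=\big\{W:\ \norm{W^h-W_0^h}_F\le R/\sqrt m\ \text{ for all }h\in[H]\big\}.
\]

\begin{asmp}[Loss Function]\label{as:loss}
For each label $y$, the loss $\ell(\cdot,y)$ is convex and $1$-Lipschitz. We write $\ell'$ for any subgradient.
\end{asmp}

\subsection{Perturbations and Loss Functions}
Let $(x_i,y_i)$, $i\in[n]$, be the training set, with $x_i\in\cS$.

\begin{defn}[Perturbation Sets and Attacks]
Each $x_i$ has a nonempty perturbation set $\cB(x_i)\subset\cS$. An attack is any map $\cA$ with $\cA(W,x_i)\in\cB(x_i)$ for all $W$ and $i$.
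\end{defn}

\begin{defn}[Surrogate and Robust Loss]
The surrogate loss and the robust loss are
\[
L_\cA(W)=\frac1n\sum_{i=1}^n\ell\big(f(W,\cA(W,x_i)),y_i\big),\qquad
L_*(W)=\frac1n\sum_{i=1}^n\sup_{x\in\cB(x_i)}\ell(f(W,x),y_i).
\]
We let $W_*$ be a minimizer of $L_*$ over $B(R)$.
\end{defn}

\section{Convergence of Adversarial Training without Projection}\label{sec:main}

Adversarial training with step size $\alpha$ is the iteration
\[
W_{t+1}=W_t-\frac\alpha n\sum_{i=1}^n\ell'\big(f(W_t,x_{i,t}),y_i\big)\nabla_Wf(W_t,x_{i,t}),\qquad x_{i,t}=\cA(W_t,x_i).
\]
In the projected version, each step is followed by the Euclidean projection onto $B(R)$.

\begin{thm}[Convergence of Gradient Descent for Deep Networks]\label{thm:main}
There are absolute constants $C,c>0$ such that the following holds. Let $R\ge1$, $0<\epsilon\le1$ and
\begin{equation}\label{eq:width}
m\ge C\left(\frac{H^{10}R^8}{\epsilon^6}\log^9m+\frac{H^2R^2d}{\epsilon^2}\log^2m\right).
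\end{equation}
With probability at least $1-1/m$ over the initialization, for all training sets, perturbation sets, attacks, losses satisfying Assumption~\ref{as:loss} and step sizes $0<\alpha\le c\epsilon/(mH)$, adversarial training with or without projection satisfies
\begin{equation}\label{eq:conv}
\min_{0\le t\le T}L_\cA(W_t)\le L_*(W_*)+\epsilon,\qquad T=\frac{HR^2}{m\alpha\epsilon}.
\end{equation}
For the largest allowed step size, $T=O(H^2R^2/\epsilon^2)$.
\end{thm}

\begin{remark}
Condition \eqref{eq:old} implies \eqref{eq:width} with a power of $m$ to spare. It gives $H^{10}R^8/\epsilon^6=O(m^{8/9})$ and $H^2R^2d/\epsilon^2=O(m^{11/14})$.
\end{remark}

\subsection{Proof Sketch}
The main task is to bound the change of $\nabla_Wf$ over the ball. Earlier analyses bound the number of neurons that change sign in each layer and add up the effects of the layers. We place all $Hm$ neurons in one vector. At initialization, the backward signals from any sparse set of neurons are nearly orthonormal, even if the neurons lie in different layers. A weight change in $B(R)$ therefore moves any sparse set of preactivations by $O(HR/\sqrt m)$ in Euclidean norm, and all layers have to share this budget.

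The $k$ preactivations closest to zero have norm about $k^{3/2}/(Hm^{3/2})$. So only $k\approx(H^2Rm)^{2/3}$ neurons in the whole network change sign. They alter the gradient by a relative amount of about $\sqrt{k/m}$, and the linearization error is about
\[
HR\sqrt{k/m}=H^{5/3}R^{4/3}m^{-1/6}.
\]
Once this is below $\epsilon$, every step that violates \eqref{eq:conv} moves closer to $W_*$, so no projection is needed. Appendix~\ref{app:main} gives the proof.

\section{Convergence at a Width Independent of the Dimension}\label{sec:free}

The dimension enters Theorem~\ref{thm:main} because an attack can search its perturbation set for an input at which the network is far from linear in $W$. We show that a set rich enough for this search also contains inputs at which every network in $B(R)$ has a large output of either sign.

\begin{thm}[Convergence or Absence of Robust Classifiers]\label{thm:free}
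There is an absolute constant $C$ such that the following holds. Let $R\ge1$, $0<\epsilon\le1$ and
\[
m\ge C\left(\frac{H^{10}R^8}{\epsilon^6}\log^9m+\frac{H^2R^2\log n}{\epsilon^2}\log m\right).
\]
Fix a training set of size $n$ and its perturbation sets, in any dimension $d$. Then at least one of the following statements is true.
\begin{enumerate}
\item[(a)] With probability at least $1-1/m$, the guarantee \eqref{eq:conv} holds for all attacks, losses and step sizes allowed in Theorem~\ref{thm:main}, with or without projection.
\item[(b)] There is an $i\in[n]$ such that, with probability at least $1-1/m$, every $W\in B(R)$ satisfies
\[
\sup_{x\in\cB(x_i)}f(W,x)>HR\qquad\text{and}\qquad\inf_{x\in\cB(x_i)}f(W,x)<-HR.
\]
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:free}. The event in (b) excludes robust classification, so the next statement follows at once.

\begin{cor}[Dimension-Free Convergence]
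Under the hypotheses of Theorem~\ref{thm:free}, the following implication holds with probability at least $1-1/m$. If some network in $B(R)$ has constant sign on each $\cB(x_i)$, or has absolute value at most $HR$ on each $\cB(x_i)$, then \eqref{eq:conv} holds for every attack.
\end{cor}

\section{Width Requirement of Convergence}\label{sec:lower}

We now show that the term $H^{10}R^8/\epsilon^6$ is necessary. We use the Huber loss, which equals $(s-y)^2/2$ for $|s-y|\le1$ and $|s-y|-1/2$ otherwise. It is convex, $1$-Lipschitz, smooth and zero at $s=y$, so it also meets the stronger assumptions of \cite{gao}.

\begin{thm}[Lower Bound at Every Depth]\label{thm:lower}
There is an absolute constant $C_1$ such that the following holds. Let $d\ge3$, $H\ge1$, $R\ge1$ and $m\ge C_1H^{10}R^2\log^{C_1}m$. Define $\epsilon$ by
\[
m=\frac{H^{10}R^8}{\epsilon^6\log^{42}m}.
\]
There is a training set of four distinct points, chosen before the initialization and with $\cB(x_i)=\{x_i\}$, that has the following property for the Huber loss. With probability at least $1-1/m$, for every step size $\alpha>0$, gradient descent with or without projection satisfies
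\[
L_\cA(W_t)>L_*(W_*)+\epsilon\qquad\text{for all }\ 0\le t\le\frac{HR^2}{m\alpha\epsilon}\log m .
\]
\end{thm}

The hypothesis on $m$ says only that $R/\epsilon$ exceeds a fixed power of $\log m$. In that range, the width threshold for \eqref{eq:conv} is therefore $H^{10}R^8/\epsilon^6$, up to logarithms, whenever $3\le d\le H^8R^6/\epsilon^4$. Alternative (b) cannot hold for singletons, so this term is also optimal in Theorem~\ref{thm:free} for every $d\ge3$.

The four points form a small cluster on which every affine function has signed sum zero. To leading order, a neuron can then lower the loss only if its kink passes through the cluster. A suitable network in $B(R)$ moves about $(H^2Rm)^{2/3}$ nearby kinks into the cluster. Gradient descent receives almost no signal from these neurons and leaves most of them outside. Appendix~\ref{app:lower} gives the proof.

\section{Discussion on Limitations and Future Directions}

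Our results settle the dependence of the width on depth, radius and accuracy for the guarantee \eqref{eq:conv}, up to logarithms that we have not optimized. Several questions remain.

\emph{The dimension term.} We do not know whether the term $H^2R^2d/\epsilon^2$ is necessary in Theorem~\ref{thm:main}. By Theorem~\ref{thm:free}, $d$ can matter beyond $\log n$ only when $B(R)$ contains no robust classifier. We do not claim that this case is rare.

\emph{Scope of the lower bound.} Theorem~\ref{thm:lower} concerns additive excess loss, for labels of size $\tO(HR)$, over a horizon a logarithmic factor longer than that of \eqref{eq:conv}. Smaller widths may suffice for much longer training, or when the optimal loss is close to zero.

\emph{Expressivity and stronger attacks.} As in \cite[Theorem 4.1]{gao}, the guarantee is for the attack used in training. How large $R$ must be to make $L_*(W_*)$ small is a separate question, studied in \cite{gao,zhang}.

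\appendix

\section{Proof of the Convergence Result in Section~\ref{sec:main}}\label{app:main}

We begin with notation and lemmas used in all three proofs. Besides Bernstein's and Chernoff's inequalities and Gaussian concentration, we use two results from \cite[Sections 7.4 and 8.7]{vershynin}.
\begin{itemize}
\item \emph{Sudakov's inequality.} If the points of a finite set $\cT$ are pairwise at distance at least $s$, then $w(\cT)\ge cs\sqrt{\log|\cT|}$.
\item \emph{Chevet's inequality.} Let $\Gamma$ have independent $\cN(0,1)$ entries, and let $\cU,\cT$ lie in centered balls of radii $r_\cU,r_\cT$. Then $\E\sup_{u\in\cU,v\in\cT}\ip u{\Gamma v}\le C(w(\cU)r_\cT+w(\cT)r_\cU)$. The supremum is an $r_\cU r_\cT$-Lipschitz function of $\Gamma$.
\end{itemize}

\paragraph{Scales.} Given a parameter $\eta>0$, put
\[
\lambda=\log m,\quad N=\eta^2m,\quad k=\lfloor N/\lambda\rfloor,\quad M=\frac{\eta^3\sqrt m}{H\lambda^3},\quad \rho=\frac M{\sqrt N}=\frac{\eta^2}{H\lambda^3},
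\]
and let $\cW=\{W:\ns{W-W_0}\le M/\sqrt m\}$. We assume throughout that
\begin{equation}\label{eq:standing}
H\eta\le c_0,\qquad M\ge1,\qquad m\ge m_0,
\end{equation}
where $c_0$ is a small absolute constant and $m_0$ a large one. The constants $C,c$ in the lemmas do not depend on $c_0$. It follows that $k\ge m^{2/3}$ and $H\le m^{1/6}$. For a vector $u$ and a set $S$ of coordinates, $u_S$ is the restriction of $u$ to $S$, and
\[
\nk u=\max_{|S|\le k}\norm{u_S}.
\]
If $|S|\le jk$ for an integer $j$, then $\norm{u_S}\le\sqrt j\nk u$.

\paragraph{Stacking the layers.} We regard the output as one more neuron $o$, in layer $H+1$, with fixed weights $W^{H+1}=W_0^{H+1}=\sqrt{2/m}\,a^\top$. Thus $f=\sqrt{m/2}\,z_o$. A stacked vector $u=(u^1,\dots,u^{H+1})\in\R^{Hm+1}$ has one coordinate per neuron, and $z(W,x)$ is the stacked vector of preactivations.

Fix an anchor $p\in\cS$. Written without arguments, $z$ and $x^h$ are evaluated at $(W_0,p)$. Let $D=\mathrm{diag}(\I[z\ge0])$, with diagonal blocks $D^h$, and let
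\[
J^{h,l}=W_0^hD^{h-1}W_0^{h-1}\cdots D^{l+1}W_0^{l+1}\qquad(0\le l<h\le H+1).
\]
Let $J$ be the strictly block lower triangular matrix with blocks $J^{h,l}$, $l\ge1$. Let $J_0$ be the block column $(J^{h,0})_h$, and put $G=I+JD$. Note that $J_0Ap=z$. The derivative of $z(W,p)$ at $W_0$ in the direction $V$ is
\[
\cL V=G\,(V^1x^0,\dots,V^Hx^{H-1},0).
\]

\begin{lem}[Sparse Vectors at Initialization]\label{lem:init}
Fix $p\in\cS$. With probability at least $1-e^{-10k}$, the following hold for all layers.
\begin{enumerate}
\item[(i)] $1\le\norm{x^h}\le2$ and $\nk z\le C\eta$. Every set $S$ of $k$ hidden neurons has $\norm{z_S}\ge\lambda M/\sqrt m$.
\item[(ii)] For every $2k$-sparse $u$, $\norm{(Ju)^h}\le C\norm u$ and $\nk{(Ju)^h}\le C\eta\norm u$.
\item[(iii)] $\norm{J^{h,l}}\le CH$.
\item[(iv)] For all $k$-sparse $u,u'$, we have $\norm u\le\norm{J_0^\top u}\le2\norm u$ and
\[
\Big|\ip{(G^\top u)^l}{(G^\top u')^l}-\sum_{h\ge l}\ip{u^h}{u'^h}\Big|\le CH\eta\norm u\norm{u'}.
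\]
\end{enumerate}
\end{lem}

\begin{proof}
Let $\Gamma$ have $m$ rows and independent $\cN(0,2/m)$ entries. Fix vectors $x\neq0$ and $t$, and let $D'=\mathrm{diag}(\I[\Gamma x\ge0])$. The symmetry $\Gamma\mapsto-\Gamma$ gives $\E\norm{D'\Gamma t}^2=\norm t^2$. By Bernstein's inequality, with a union bound over supports for the last estimate, the following hold except with probability $e^{-30N}$:
\begin{equation}\label{eq:layer}
\begin{gathered}
\big|\norm{\Gamma t}^2-2\norm t^2\big|+\big|\norm{D'\Gamma t}^2-\norm t^2\big|\le C\eta\norm t^2,\\
|\mathrm{rank}\,D'-m/2|\le C\eta m,\qquad \nk{\Gamma t}\le C\eta\norm t.
\end{gathered}
\end{equation}
The upper bounds on $\Gamma t$ also apply to the output layer, which is one row of such a matrix. Taking a $1/4$-net of the unit sphere on each support of size $2k$ gives at most $e^{5N}$ stacked vectors. Bounds on a seminorm or on a symmetric quadratic form extend from these nets to all $2k$-sparse unit vectors at the cost of a factor $2$. So in (ii) and (iv) it is enough to treat a fixed $2k$-sparse unit vector $u$, with failure probability $CHe^{-30N}$.

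(i) Applying \eqref{eq:layer} layer by layer gives $|\norm{x^h}^2-2|\le CH\eta$. We can write $z^h=\sqrt{2/m}\norm{x^{h-1}}\gamma^h$, where the stacked vector $\gamma$ is standard Gaussian. Except with probability $e^{-30N}$ we have $\nk\gamma\le C\sqrt N$, and so $\nk z\le C\eta$. Let $j=\lceil k/2\rceil$. The probability that at least $j$ hidden coordinates have $|\gamma_r|\le ck/(Hm)$ is at most
\[
\binom{Hm}{j}\Big(\frac{ck}{Hm}\Big)^j\le(2ec)^j\le e^{-20k}
\]
for small $c$. Outside this event, $\norm{z_S}\ge ck^{3/2}/(Hm^{3/2})\ge c\lambda^{3/2}M/\sqrt m\ge\lambda M/\sqrt m$.

(ii) Put $t^0=0$ and $t^h=D^hW_0^ht^{h-1}+u^h$. Then $(Ju)^h=W_0^ht^{h-1}$, and $W_0^h$ is independent of $(x^{h-1},t^{h-1})$. Since $u^h$ is $2k$-sparse, \eqref{eq:layer} gives
\[
\norm{t^h}^2\le(1+C\eta)\norm{t^{h-1}}^2+C\eta\norm{t^{h-1}}\norm{u^h}+\norm{u^h}^2\le(1+C\eta)\big(\norm{t^{h-1}}^2+\norm{u^h}^2\big).
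\]
Hence $\norm{t^h}\le2$ for all $h$, and both claims follow from \eqref{eq:layer}.

(iii) Use Bernstein's inequality with accuracy $1/H$ in each layer. For a fixed unit vector $t$, this gives $\norm{J^{h,l}t}^2\le3(1+1/H)^H\le9$ except with probability $CHe^{-cm/H^2}$. Split the coordinates into $O(H^2)$ blocks of size at most $c'm/H^2$, with $c'$ small. A net on each block shows that $J^{h,l}$ has norm $O(1)$ on every block, so its norm is $O(H)$ by Cauchy--Schwarz. Since $m/H^2\ge N$, the total failure probability is at most $e^{-20k}$.

(iv) Put $g^l=(G^\top u)^l$ and $\bar g^{l-1}=(W_0^l)^\top g^l$. Then
\[
g^{H+1}=u^{H+1},\qquad g^l=u^l+D^l\bar g^l\quad(l\in[H]),\qquad \bar g^0=J_0^\top u.
\]
Since $\ip{z^l}{D^l\bar g^l}=\ip{x^l}{\bar g^l}=\ip{z^{l+1}}{g^{l+1}}$, part (i) gives
\[
|\ip{z^l}{g^l}|=\Big|\sum_{h\ge l}\ip{z^h}{u^h}\Big|\le C\eta.
\]
Conditionally on $(A,z)$, the weights can be represented as
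\[
W_0^l=\widetilde W^l+(z^l-\widetilde W^lx^{l-1})(x^{l-1})^\top/\norm{x^{l-1}}^2,
\]
where the $\widetilde W^l$ are independent copies of the $W_0^l$, independent of $(A,z)$. The vector $g^l$ depends only on $(A,z)$ and on the $\widetilde W^h$ with $h>l$. Therefore
\begin{equation}\label{eq:back}
\bar g^{l-1}=\sqrt{2/m}\,\norm{g^l}\,\nu^{l-1}+\kappa_lx^{l-1},\qquad
\kappa_l=\frac{\ip{z^l}{g^l}-\ip{\widetilde W^lx^{l-1}}{g^l}}{\norm{x^{l-1}}^2},
\end{equation}
where $\nu^{l-1}\sim\cN(0,I_m)$ is independent of $g^l,A,W_0^1,\dots,W_0^{l-1}$.

Suppose $\norm{g^l}\le2$. Except with probability $Ce^{-30N}$, we have $|\kappa_l|\le C\eta$, and $\hat\nu=\sqrt{2/m}\,\nu^{l-1}$ satisfies
\[
\nk{\hat\nu}\le C\eta,\qquad|\norm{\hat\nu}^2-2|\le C\eta,\qquad|\norm{D^{l-1}\hat\nu}^2-1|\le C\eta\quad(l\ge2).
\]
The last estimate uses the rank bound in \eqref{eq:layer}. Expanding the squares gives
\[
\big|\norm{g^{l-1}}^2-\norm{g^l}^2-\norm{u^{l-1}}^2\big|\le C\eta\quad(l\ge2),\qquad
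\big|\norm{\bar g^0}^2-2\norm{g^1}^2\big|\le C\eta.
\]
By downward induction, $|\norm{g^l}^2-\sum_{h\ge l}\norm{u^h}^2|\le CH\eta$, which also maintains $\norm{g^l}\le2$. Hence $|\norm{J_0^\top u}^2-2|\le CH\eta$. These bounds extend to all $2k$-sparse unit vectors, and polarization gives (iv).
\end{proof}

Summing (ii) over the layers and dualizing (iv) gives, for $2k$-sparse $u$ and arbitrary $q$ and $t$,
\begin{equation}\label{eq:ops}
\nk{Ju}\le C\sqrt H\eta\norm u,\qquad\nk{Gq}\le2\sum_h\norm{q^h},\qquad\nk{J_0t}\le2\norm t.
\end{equation}
In particular $\nk{\cL V}\le4\ns V$. We next allow the input to move.

\begin{lem}[Perturbation of the Input]\label{lem:input}
Fix $p\in\cS$ and a set $\cT\ni0$ in the centered ball of radius $\rho$ in $\R^d$, with $w(\cT)\le2M$. With probability at least $1-2e^{-10k}$, the conclusions of Lemma~\ref{lem:init} hold and
\[
\norm{Av}\le C\rho,\qquad\nk{J_0Av}\le CM/\sqrt m\qquad\text{for all }v\in\cT.
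\]
In this case we call $(p,\cT)$ \emph{regular}.
\end{lem}

\begin{proof}
Condition on $Ap$, $W_0$ and $a$, which determine the event of Lemma~\ref{lem:init}. The restriction of $A$ to $p^\perp$ keeps its Gaussian law. Write $v=\ip pvp+v^\perp$. The first component contributes at most $2\rho$ to $\norm{Av}$, and at most $\rho\nk z\le C\rho\eta=CM/\sqrt m$ to $\nk{J_0Av}$.

The set of the vectors $v^\perp$ has radius at most $\rho$ and Gaussian width at most $2M$. The set $\cU=\{J_0^\top u:u\text{ is a $k$-sparse unit vector}\}$ has radius at most $2$, and the nets above give $w(\cU)\le C\sqrt N$. Chevet's inequality and concentration yield
\[
\sup_v\nk{J_0Av^\perp}\le C(\rho\sqrt N+M)/\sqrt m\le CM/\sqrt m
\]
except with probability $e^{-30N}$. Taking the unit sphere of $\R^m$ in place of $\cU$ gives $\sup_v\norm{Av^\perp}\le C(\rho+M/\sqrt m)\le C\rho$.
\end{proof}

The next lemma is deterministic. We will apply it both to differences and to derivatives of the network. The vector $e$ records the changes of activation.

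\begin{lem}[Response to Sparse Activation Changes]\label{lem:resp}
Assume the conclusions of Lemma~\ref{lem:init}, and let $W\in\cW$. Suppose that
\[
\Delta^h=W^ht^{h-1}+u^h\quad(h\in[H+1]),\qquad t^h=D^h\Delta^h+e^h\quad(h\in[H]),
\]
where $e$ is supported on at most $2k$ hidden neurons and $|e_r|\le|\Delta_r|$ for all $r$. Put $U=\sum_h\norm{u^h}$ and $\Omega=\nk{J_0t^0}+U+\eta\norm{t^0}$. Then
\[
\Delta=J_0t^0+Gu+Je+\omega,\qquad\nk\omega\le C\eta^2\Omega,\qquad\nk\Delta+\norm e\le C\Omega,
\]
and $\norm{t^h}\le CH(\norm{t^0}+U)$ for all $h$.
\end{lem}

\begin{proof}
Put $q^h=u^h+(W^h-W_0^h)t^{h-1}$ and $Q=\sum_h\norm{q^h}$. Unrolling the recursion gives $\Delta=J_0t^0+Gq+Je$. By \eqref{eq:ops} and $\norm e\le\sqrt2\nk\Delta$,
\[
\nk\Delta\le\nk{J_0t^0}+2Q+C\sqrt H\eta\nk\Delta.
\]
By \eqref{eq:standing} the last term can be absorbed, so $\nk\Delta+\norm e\le C(\nk{J_0t^0}+Q)$. Parts (ii) and (iii) of Lemma~\ref{lem:init} now give $\norm{t^h}\le CH(\norm{t^0}+Q)$. Since $HM/\sqrt m\le\eta^3$,
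\[
\sum_h\norm{q^h-u^h}\le C\eta^3(\norm{t^0}+Q).
\]
We have $Q\le U+\sum_h\norm{q^h-u^h}$, so after a second absorption this sum is at most $C\eta^3(\norm{t^0}+U)\le C\eta^2\Omega$. All claims follow with $\omega=G(q-u)$.
\end{proof}

A hidden neuron $r$ \emph{flips} at $(W,x)$ if $\I[z_r(W,x)\ge0]\ne\I[z_r\ge0]$.

\begin{prop}[Stability of the Gradient]\label{prop:stab}
Let $(p,\cT)$ be regular, $W\in\cW$, $v\in\cT$ and $x=p+v$.
\begin{enumerate}
\item[(a)] Fewer than $k$ neurons flip at $(W,x)$. Moreover $\nk{z(W,x)-z}\le CM/\sqrt m$ and $\norm{x^h(W,x)-x^h}\le\eta^2$ for all $h$.
\item[(b)] $|z_o(W_0,x)-z_o-(J_0Av)_o|\le C\eta M/\sqrt m$.
\item[(c)] Let $\dot z$ be the chain-rule derivative of $z(W,x)$ in the weight direction $V$. Let $\widetilde D$ be $D$ with the entries of the flipped neurons reversed. Then
\begin{gather*}
\nk{\dot z-\cL V-J(\widetilde D-D)\dot z}\le C\eta^2\ns V,\\
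\nk{\dot z-\cL V}\le C\sqrt H\eta\ns V,\qquad|\dot z_o-(\cL V)_o|\le C\eta\ns V.
\end{gather*}
\end{enumerate}
\end{prop}

\begin{proof}
The differences $\Delta=z(W,x)-z$ and $t^h=x^h(W,x)-x^h$ satisfy the recursion of Lemma~\ref{lem:resp} with
\[
t^0=Av,\qquad u^h=(W^h-W_0^h)x^{h-1},\qquad e^h=\sigma(z^h(W,x))-D^hz^h(W,x).
\]
Here $U\le2M/\sqrt m$ and $\Omega\le CM/\sqrt m$. The vector $e$ is supported on the flipped neurons, and on these $|e_r|+|z_r|=|\Delta_r|$.

Suppose at least $k$ neurons flip. Order the neurons by layer, and let $S$ consist of the first $k$ that flip. Run the recursion with $e_S$ in place of $e$. The result $\Delta'$ agrees with $\Delta$ up to and including the last layer that meets $S$. So Lemma~\ref{lem:resp} applies to $\Delta'$ and gives
\[
\norm{z_S}\le\norm{\Delta_S}=\norm{\Delta'_S}\le CM/\sqrt m.
\]
This contradicts Lemma~\ref{lem:init}(i). Hence fewer than $k$ neurons flip, and Lemma~\ref{lem:resp} applies to $\Delta$ itself. It gives $\nk\Delta\le CM/\sqrt m$ and $\norm{t^h}\le CH\rho\le\eta^2$, which proves (a). For $W=W_0$ we have $u=0$, and $|(Je)_o|\le C\eta\norm e$ by Lemma~\ref{lem:init}(ii). This proves (b).

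For (c), the derivative $\Delta=\dot z$ satisfies the recursion with $t^0=0$, $u^h=V^hx^{h-1}(W,x)$, $u^{H+1}=0$ and $e=(\widetilde D-D)\dot z$. By (a), $e$ is $k$-sparse, $\Omega\le3\ns V$, and $\nk{Gu-\cL V}\le2\eta^2\ns V$. Lemma~\ref{lem:resp} gives the first bound and $\norm e\le C\ns V$. The other two bounds follow from \eqref{eq:ops} and Lemma~\ref{lem:init}(ii).
\end{proof}

Along a segment in the convex set $\cW$, each preactivation is continuous and piecewise polynomial. The chain rule gives its derivative except at finitely many points, because a preactivation that vanishes on an interval has derivative zero there. So we can integrate (c). For regular $(p,\cT)$, $x\in p+\cT$ and $W,W'\in\cW$, we obtain
\begin{align}
|\ip{\nabla_Wf(W,x)}V|&\le C\sqrt m\ns V,\label{eq:grad}\\
|f(W',x)-f(W,x)-\ip{\nabla_Wf(W,x)}{W'-W}|&\le C\eta\sqrt m\ns{W'-W},\label{eq:lin}\\
\nk{z(W',x)-z(W,x)-\cL(W'-W)}&\le C\sqrt H\eta\ns{W'-W}.\label{eq:zlin}
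\end{align}

For the rest of this appendix and in Appendix~\ref{app:free}, we take
\[
\eta=\frac{c_1\epsilon}{HR},
\]
where $c_1\le c_0$ is a small absolute constant. The condition $m\ge CH^{10}R^8\lambda^9/\epsilon^6$ then gives \eqref{eq:standing} and
\begin{equation}\label{eq:M}
M\ge HR\lambda^{3/2}.
\end{equation}

\begin{lem}[Descent toward the Comparator]\label{lem:descent}
Suppose every point of $\bigcup_i\cB(x_i)$ lies in $p+\cT$ for some regular pair $(p,\cT)$. Then \eqref{eq:conv} holds for every attack, every loss satisfying Assumption~\ref{as:loss} and every $0<\alpha\le c\epsilon/(mH)$, with or without projection.
\end{lem}

\begin{proof}
Let $d_t=\norm{W_t-W_*}_F$, so $d_0^2\le HR^2/m$. Suppose that $d_t\le d_0$ and $L_\cA(W_t)>L_*(W_*)+\epsilon$. Then $\ns{W_t-W_*}\le HR/\sqrt m$ and $\ns{W_t-W_0}\le2HR/\sqrt m$, so $W_t,W_*\in\cW$ by \eqref{eq:M}. Let $F_t$ be the gradient used in step $t$. By \eqref{eq:grad}, $\norm{F_t}_F^2\le CmH$. By Assumption~\ref{as:loss} and \eqref{eq:lin},
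\[
\ip{F_t}{W_t-W_*}\ge\frac1n\sum_i\big[\ell(f(W_t,x_{i,t}),y_i)-\ell(f(W_*,x_{i,t}),y_i)\big]-C\eta HR.
\]
Since $x_{i,t}\in\cB(x_i)$, the right side is at least $L_\cA(W_t)-L_*(W_*)-Cc_1\epsilon\ge3\epsilon/4$. Projection onto $B(R)$ does not increase the distance to $W_*$. So both versions of the algorithm satisfy
\[
d_{t+1}^2\le d_t^2-\tfrac32\alpha\epsilon+C\alpha^2mH\le d_t^2-\alpha\epsilon.
\]
If \eqref{eq:conv} failed, induction would give $d_{\lfloor T\rfloor+1}^2\le HR^2/m-(\lfloor T\rfloor+1)\alpha\epsilon<0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\cT$ be the centered ball of radius $m^{-1/2}\le\rho$. Then $w(\cT)\le\sqrt{d/m}\le M$. Let $P$ be an $m^{-1/2}$-net of $\cS$ with $|P|\le(3\sqrt m)^d\le e^{d\lambda}$. The second term of \eqref{eq:width} gives $k\ge d\lambda$. By Lemma~\ref{lem:input}, all pairs $(p,\cT)$ with $p\in P$ are regular except with probability $2e^{-9k}\le1/m$. Now apply Lemma~\ref{lem:descent}.
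\end{proof}

\section{Proof of the Dimension-Free Result in Section~\ref{sec:free}}\label{app:free}

We keep the scales used for Theorem~\ref{thm:main}. The following lemmas give two conditions under which a set $K\subset\cS$ satisfies
\begin{equation}\label{eq:wild}
\sup_{x\in K}f(W,x)>HR\quad\text{and}\quad\inf_{x\in K}f(W,x)<-HR\qquad\text{for all }W\in B(R).
\end{equation}
If $(p,\cT)$ is regular, then \eqref{eq:grad} gives $|f(W,x)-f(W_0,x)|\le CHR$ for $x\in p+\cT$ and $W\in B(R)$. It is therefore enough to find points of $K$, covered by regular pairs, at which $f(W_0,\cdot)$ is at least $cHR\lambda$ and at most $-cHR\lambda$.

\begin{lem}[Sets with Large Packings]\label{lem:pack}
If $K$ contains more than $e^k$ points at pairwise distance at least $\rho$, then \eqref{eq:wild} holds with probability at least $1-1/m$.
\end{lem}

\begin{proof}
Let $P$ consist of $\lceil e^k\rceil$ such points. All pairs $(p,\{0\})$ with $p\in P$ are regular except with probability $4e^{-9k}$. We first show that the hidden layers keep these points apart.

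Let $x,x'\in\R^m$ have norms at least $1$, distance $s$ and angle $\phi$. Then $s\ge2\sin(\phi/2)\ge2\phi/\pi$. Let $g\sim\cN(0,2I/m)$, $X=\ip gx$ and $X'=\ip g{x'}$. The sum
\[
(\sigma(X)-\sigma(X'))^2+(\sigma(-X)-\sigma(-X'))^2
\]
equals $(X-X')^2$ if $XX'\ge0$, and is at least half of this otherwise. The projection of $g$ onto a plane containing $x,x'$ has independent length and direction, so
\[
\E\big[(X-X')^2\,\I[XX'<0]\big]\le\frac{4s^2}m\cdot\frac\phi\pi.
\]
By the symmetry of $g$, it follows that $m\,\E(\sigma(X)-\sigma(X'))^2\ge s^2\max\{1/2,1-s/2\}$.

For distinct $p,p'\in P$, put $s_h=\norm{x^h(W_0,p)-x^h(W_0,p')}$. Since $|\sigma(X)-\sigma(X')|\le|X-X'|$, Bernstein's inequality applies. Except with probability $CHe^{-30N}$, we have $s_0\ge\rho$ and
\[
s_h^2\ge(1-C\eta)\,s_{h-1}^2\max\{1/2,\,1-s_{h-1}/2\}\qquad(h\in[H]).
\]
If $s_{h-1}\ge2\rho$, this gives $s_h\ge\rho$. Otherwise it gives $s_h^2\ge(1-C\eta)s_{h-1}^2$, because $\rho\le\eta$. Hence $s_H\ge\rho/2$. A union bound extends this to all pairs in $P$.

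Now condition on $A$ and the hidden layers. By Sudakov's inequality and \eqref{eq:M},
\[
\E_a\max_{p\in P}f(W_0,p)\ge c\rho\sqrt k\ge cM/\sqrt\lambda\ge cHR\lambda.
\]
The maximum is $2$-Lipschitz in $a$, so it is at least half its mean except with probability $e^{-c\lambda^2}$. The same argument applies to $-f$.
\end{proof}

\begin{lem}[Sets with Large Local Width]\label{lem:local}
For $p\in K$, let $K_p=\{x-p:x\in K,\ \norm{x-p}\le\rho\}$. If $w(K_p)>M$ for some $p\in K$, then \eqref{eq:wild} holds with probability at least $1-1/m$.
\end{lem}

\begin{proof}
Some finite subset of $K_p$ has Gaussian width greater than $M$. Add its points to $\{0\}$ one at a time. Each addition raises the width by at most $\rho\le1$, so we reach a set $\cT\subset K_p$ with $0\in\cT$ and $M\le w(\cT)\le2M$. Except with probability $2e^{-10k}+e^{-c\lambda^2}$, the pair $(p,\cT)$ is regular and $|f(W_0,p)|\le\lambda$.

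Let $\mathbf 1_o$ be the coordinate vector of the output neuron, and let $\chi=\norm{J_0^\top\mathbf 1_o}$. By Lemma~\ref{lem:init}(iv), $\chi\ge1$. Conditionally on $Ap$, $W_0$ and $a$,
\[
\sqrt{m/2}\,(J_0Av)_o=\ip pvf(W_0,p)+\chi\ip g{v^\perp},
\]
where $g$ is a standard Gaussian vector in $p^\perp$. So Proposition~\ref{prop:stab}(b) gives
\[
|f(W_0,p+v)-\chi\ip g{v^\perp}|\le2\lambda+C\eta M\le M/4\qquad(v\in\cT).
\]
For either sign, $\max_{v\in\cT}\pm\ip g{v^\perp}$ has mean at least $M-\rho$ and is $\rho$-Lipschitz in $g$. Both maxima therefore exceed $M/2$ except with probability $2e^{-cM^2}$. Thus $f(W_0,\cdot)$ takes values above $M/4$ and below $-M/4$ on $p+\cT$, which suffices by \eqref{eq:M}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
If some $K=\cB(x_i)$ satisfies the hypothesis of Lemma~\ref{lem:pack} or Lemma~\ref{lem:local}, then (b) holds. Otherwise, choose in each $K=\cB(x_i)$ a maximal set $P$ of points at pairwise distance at least $\rho$. Then $|P|\le e^k$, the sets $p+K_p$ with $p\in P$ cover $K$, and $w(K_p)\le M$. The width hypothesis gives $n\le e^k$. By Lemma~\ref{lem:input}, these at most $e^{2k}$ pairs $(p,K_p)$ are all regular except with probability $2e^{-8k}\le1/m$. Lemma~\ref{lem:descent} then gives (a).
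\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{Scales.} Put
\[
\beta=\frac{HR}{\sqrt m},\quad\eta_0=(H\beta)^{1/3},\quad k_0=\eta_0^2m,\quad\mu=\frac{k_0}{Hm^{3/2}},\quad\epsilon_0=HR\eta_0,\quad\delta=H\eta_0.
\]
Then
\[
\sqrt{k_0}\,\mu=\beta,\qquad k_0\mu=\sqrt{k_0}\,\beta=\epsilon_0,\qquad\epsilon=\epsilon_0\lambda^{-7},\qquad\delta=(H^{10}R^2/m)^{1/6}.
\]
We use the estimates of Appendix~\ref{app:main} up to \eqref{eq:zlin} with $\eta=\lambda^6\eta_0$. Thus $M=\lambda^{15}HR$ and $k=\lfloor\lambda^{11}k_0\rfloor$. Below, $\tO(X)$ denotes a quantity bounded by $C\lambda^CX$, with $C$ independent of $C_1$. By taking $C_1$ large, we make $\delta$ smaller than any fixed power of $1/\lambda$ that we need. In particular \eqref{eq:standing} holds.

\paragraph{The data.} Let $\tau=\mu\lambda^{-5}$ and $\theta=\sqrt m\,\tau\le\rho$. Take orthonormal vectors $p=p_1,p_2,p_3$, and put
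\[
v_1=-v_2=\theta p_2,\qquad v_3=-v_4=\theta p_3,\qquad(s_1,s_2,s_3,s_4)=(1,1,-1,-1).
\]
The examples are $x_i=(p+v_i)/\sqrt{1+\theta^2}$, with labels $y_i=s_iY$, where $Y=\lambda M$. We work on the event that $(p,\{0,v_1,\dots,v_4\})$ is regular. Define
\[
\xi_i=J_0Av_i,\qquad b=\sqrt{m/2}\,J^\top\mathbf 1_o,\qquad\Phi(W)=\sum_{i=1}^4s_if(W,p+v_i),
\]
where $\mathbf 1_o$ is the coordinate vector of the output neuron. We have $\sum_is_i=0$ and $\sum_is_i\xi_i=0$. Lemma~\ref{lem:init}(ii), applied to the output layer, gives $\nk b\le C\sqrt m\,\eta$.

\begin{lem}[Neurons near Their Kinks]\label{lem:coord}
Except with probability $e^{-c\lambda^2}$, the following hold.
\begin{enumerate}
\item[(a)] $\norm{Av_i}\le2\theta$ and $|f(W_0,p)|\le\lambda$. For all $i,r$, we have $|\xi_{i,r}|\le\lambda\tau$ and $|b_r|\le\lambda$.
\item[(b)] At most $Ck_0\lambda^{-4}$ hidden neurons have $|z_r|\le2\lambda\tau$.
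\item[(c)] There is a set $S_*$ of hidden neurons in layers $h\ge H/2$, with $ck_0/\lambda\le|S_*|\le k_0/\lambda$, on which
\[
|z_r|\le\mu/\lambda,\qquad|\xi_{1,r}|-|\xi_{3,r}|\ge\tau,\qquad b_r\ge1/4.
\]
\end{enumerate}
\end{lem}

\begin{proof}
Put $t_j^0=Ap_j$ and $t_j^h=D^hW_0^ht_j^{h-1}$ for $j=1,2,3$. Apply \eqref{eq:layer} to these vectors and their pairwise sums. This shows that their Gram matrix is within $CH\eta$ of $2I$ in every layer. Given the earlier layers, the triples $(\sqrt m\,z_r,\xi_{1,r}/\tau,\xi_{3,r}/\tau)$ in layer $h$ are therefore independent centered Gaussians, with covariance between $3I$ and $5I$. Gaussian tails give $|z_r|\le\lambda/\sqrt m$ for all $r$, and all of (a) except the bound on $b$.

The conditional probability of $|z_r|\le2\lambda\tau$ is at most $C\sqrt m\,\lambda\tau=Ck_0/(Hm\lambda^4)$. The conditional probability of the first two conditions in (c) is at least $c\sqrt m\,\mu/\lambda=ck_0/(Hm\lambda)$. Since $k_0/H\ge m^{2/3}$, Chernoff's inequality in each layer gives (b). It also gives, in each hidden layer, at least $ck_0/(H\lambda)$ candidates that satisfy these two conditions.

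Finally, use \eqref{eq:back} with $u=\mathbf 1_o$. For $r$ in layer $h\in[H]$, it gives
\[
b_r=\norm{g^{h+1}}\nu^h_r+\sqrt{m/2}\,\kappa_{h+1}x_r^h,\qquad\tfrac12\le\norm{g^{h+1}}\le2.
\]
The second term has size at most $C\eta\lambda\le1/4$. Gaussian tails now give $|b_r|\le\lambda$. Also $b_r\ge1/4$ whenever $\nu_r^h\ge1$. The vector $\nu^h$ is independent of the set of candidates in layer $h$, so by Chernoff's inequality a constant fraction of them have $\nu_r^h\ge1$. Collect these over $h\ge H/2$, and discard some if there are too many.
\end{proof}

Assume this event from now on. By Proposition~\ref{prop:stab}(a), $|f(W,x_i)|\le\lambda+CM\le Y-2$ for $W\in\cW$. So the Huber loss is in its linear range. Since $f$ is positively homogeneous in $x$, we have, on a neighborhood of $\cW$,
\begin{equation}\label{eq:loss}
L(W):=L_\cA(W)=L_*(W)=Y-\frac12-\frac{\Phi(W)}{4\sqrt{1+\theta^2}}.
\end{equation}

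Call a hidden neuron $r$ \emph{split} at $W$ if the four indicators $\I[z_r(W,p+v_i)\ge0]$ are not all equal. Let $S(W)$ be the set of split neurons. A split neuron flips at one of the four inputs, so $|S(W)|\le4k$ for $W\in\cW$. Define
\[
\psi_r(s)=\sum_is_i\,\sigma(s+\xi_{i,r})=\max\{|s|,|\xi_{1,r}|\}-\max\{|s|,|\xi_{3,r}|\}.
\]
This function is $1$-Lipschitz and satisfies $|\psi_r|\le\lambda\tau$. For $r\in S_*$ we have $\psi_r(0)\ge\tau$. The next two lemmas show that the split neurons determine both the value and the gradient of $\Phi$.

\begin{lem}[Value of the Objective]\label{lem:value}
Let $W\in\cW$. Then $\nk{z(W,p+v_i)-z(W,p)-\xi_i}=\tO(\delta\beta)$. For every set $S\supset S(W)$ of at most $5k$ hidden neurons,
\[
\Phi(W)=\sum_{r\in S}b_r\psi_r(z_r(W,p))+\tO(\delta\epsilon_0).
\]
\end{lem}

\begin{proof}
The difference $\Delta_i=z(W,p+v_i)-z(W,p)$ satisfies the recursion of Lemma~\ref{lem:resp} with $t^0=Av_i$, $u=0$ and
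\[
e_{i,r}=\sigma(z_r(W,p)+\Delta_{i,r})-\sigma(z_r(W,p))-D_{rr}\Delta_{i,r}.
\]
We have $|e_{i,r}|\le|\Delta_{i,r}|$, and $e_{i,r}=0$ unless $r$ flips at $(W,p)$ or at $(W,p+v_i)$. So the lemma applies, with $\Omega\le\sqrt k\,\lambda\tau+2\eta\theta=\tO(\beta)$. With \eqref{eq:ops}, it gives $\nk{\Delta_i-\xi_i}\le C\sqrt H\eta\Omega=\tO(\delta\beta)$.

Put $\bar e=\sum_is_ie_i$, which is $5k$-sparse. Summing the output coordinates with signs gives
\[
\Phi(W)=\sqrt{m/2}\sum_is_i\Delta_{i,o}=\ip b{\bar e}+\tO(\sqrt m\,\eta^2\beta)=\ip b{\bar e}+\tO(\delta\epsilon_0).
\]
Let $\zeta_r=\sum_i|\Delta_{i,r}-\xi_{i,r}|$. Replacing $\Delta_i$ by $\xi_i$ in the formula for $e_i$ shows that $|\bar e_r-\psi_r(z_r(W,p))|\le2\zeta_r$. If $r$ is not split, then $\sigma$ is linear on its four preactivations, so $|\bar e_r|\le|\sum_is_i\Delta_{i,r}|\le\zeta_r$. Use the first bound on $S$ and the second on the rest of the support of $\bar e$. The total error is at most $C\lambda\sqrt k\nk\zeta=\tO(\delta\epsilon_0)$.
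\end{proof}

For a stacked vector $u$, let $V_u$ be the weight direction with layers $V_u^l=(G^\top u)^l(x^{l-1})^\top$. We identify a single layer $V^l$ with the direction whose other layers are zero. We write $u^{\ge l}$ for the restriction of $u$ to the layers $h\ge l$. Since $\ip{u'}{\cL V_u^l}=\norm{x^{l-1}}^2\ip{(G^\top u')^l}{(G^\top u)^l}$, Lemma~\ref{lem:init}(iv) gives, for $4k$-sparse $u$,
\begin{equation}\label{eq:diag}
\norm{V_u^l}_F\le C\norm u,\qquad\big\lVert\cL V_u^l-\norm{x^{l-1}}^2u^{\ge l}\big\rVert_{(k)}\le CH\eta\norm u.
\end{equation}

\begin{lem}[Gradient of the Objective]\label{lem:gradient}
For $W\in\cW$ and $l\in[H]$,
\[
\norm{\nabla_{W^l}\Phi(W)}_F\le C\sqrt m\,\eta,\qquad\big\lVert(\cL\nabla_{W^l}\Phi(W))_{S(W)^c}\big\rVert_{(k)}\le CH\sqrt m\,\eta^2.
\]
\end{lem}

\begin{proof}
Apply Proposition~\ref{prop:stab}(c) at the four inputs, with matrices $\widetilde D_i$ and derivatives $\dot z_i$. The terms $\cL V$ cancel because $\sum_is_i=0$, so
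\[
\ip{\nabla\Phi(W)}V=\sum_is_i\ip b{(\widetilde D_i-D)\dot z_i}+O(\sqrt m\,\eta^2\ns V).
\]
Replacing each $\dot z_i$ by $\cL V$ costs at most $C\nk b\sqrt H\eta\ns V$. Hence
\[
\ip{\nabla\Phi(W)}V=\ip u{\cL V}+O(\sqrt{Hm}\,\eta^2\ns V),\qquad u=\sum_is_i\widetilde D_ib.
\]
The vector $u$ is supported on $S(W)$, and $\norm u\le C\nk b\le C\sqrt m\,\eta$. Since $\ip u{\cL V}=\ip{V_u}V$, we get $\norm{\nabla_{W^l}\Phi(W)-V_u^l}_F\le C\sqrt{Hm}\,\eta^2$. Both claims now follow from \eqref{eq:diag} and $\nk{\cL V}\le4\ns V$.
\end{proof}

To count split neurons, define the displacement
\[
Z_r(W)=\max_i|z_r(W,p+v_i)-z_r-\xi_{i,r}|.
\]

\begin{lem}[Counting Split Neurons]\label{lem:count}
Let $\zeta$ be a nonnegative stacked vector with $\nk\zeta=\tO(\delta\beta)$. At most $Ck_0\lambda^{-4}$ neurons $r$ have the property that $r\in S(W)$ and $Z_r(W)\le\zeta_r$ for some $W$.
\end{lem}

\begin{proof}
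Such a neuron flips at some $(W,p+v_i)$, so $|z_r|\le|z_r(W,p+v_i)-z_r|\le\lambda\tau+\zeta_r$. Thus $|z_r|\le2\lambda\tau$ or $\zeta_r\ge\lambda\tau$. Lemma~\ref{lem:coord}(b) counts the first kind. If there are $j$ neurons of the second kind, then $\min\{j,k\}\lambda^2\tau^2\le\nk\zeta^2=\tO(\delta^2k_0\mu^2)$. This forces $j\le k_0\lambda^{-4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Each term of the sum in Lemma~\ref{lem:value} has size at most $\lambda^2\tau$. So any $Ck_0\lambda^{-4}$ neurons contribute at most
\begin{equation}\label{eq:junk}
Ck_0\lambda^{-2}\tau=C\epsilon_0\lambda^{-7}
\end{equation}
in absolute value.

\emph{Step 1: a good network in $B(R)$.} Let $\gamma_h=\sum_{l\le h}\norm{x^{l-1}}^2\ge h$. For $r\in S_*$ in layer $h$, put $u_r=-z_r/\gamma_h$, and put $u_r=0$ elsewhere. Then
\[
\norm u\le\frac2H\sqrt{\frac{k_0}\lambda}\,\frac\mu\lambda=\frac{2R}{\lambda^{3/2}\sqrt m}.
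\]
By \eqref{eq:diag}, the network $W'=W_0+V_u$ lies in $B(R)$, and $\nk{\cL V_u+z_{S_*}}\le CH^2\eta\norm u=\tO(\delta\beta)$. By \eqref{eq:zlin},
\begin{equation}\label{eq:move}
\nk{z(W',x)-z(W_0,x)+z_{S_*}}=\tO(\delta\beta)\qquad\text{for }x\in\{p,p+v_1,\dots,p+v_4\}.
\end{equation}
Taking $x=p$ gives $\norm{z(W',p)_{S_*}}=\tO(\delta\beta)$. Therefore
\[
\sum_{r\in S_*}b_r\psi_r(z_r(W',p))\ge\frac{|S_*|\tau}4-\lambda\sqrt{k_0}\,\tO(\delta\beta)\ge c\epsilon_0\lambda^{-6}.
\]
Taking $x=p+v_i$ in \eqref{eq:move}, and using the first claim of Lemma~\ref{lem:value} at $W_0$, gives $\nk{Z(W')_{S_*^c}}=\tO(\delta\beta)$. So $|S(W')\setminus S_*|\le Ck_0\lambda^{-4}$ by Lemma~\ref{lem:count}. Lemma~\ref{lem:value} with $S=S_*\cup S(W')$ and \eqref{eq:junk} now give
\begin{equation}\label{eq:good}
\Phi(W')\ge c\epsilon_0\lambda^{-6}.
\end{equation}

\emph{Step 2: the iterates stay in $\cW$.} Let $T'=\lfloor\lambda HR^2/(m\alpha\epsilon)\rfloor$, and let $X_j=-\alpha\nabla L(W_j)$ be the step before any projection. If $W_j\in\cW$, then \eqref{eq:loss} and Lemma~\ref{lem:gradient} give
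\[
\norm{W_{j+1}^l-W_j^l}_F\le\norm{X_j^l}_F\le C\alpha\sqrt m\,\eta.
\]
The first inequality holds in the projected case because the projection acts on each layer separately and is nonexpansive. Our choice of scales gives
\begin{equation}\label{eq:path}
T'H\alpha\sqrt m\,\eta\le\lambda^{14}\beta.
\end{equation}
The radius of $\cW$ is $\lambda^{15}\beta$. By induction, $W_t\in\cW$ for all $t\le T'$, and $\sum_{j<T'}\ns{W_{j+1}-W_j}\le C\lambda^{14}\beta$.

\emph{Step 3: few neurons are ever split.} The projection multiplies the displacement of each layer by a number in $[0,1]$. So in both versions of the algorithm,
\begin{equation}\label{eq:comb}
W_t^l-W_0^l=\sum_{j<t}\pi_{j,t,l}X_j^l\qquad\text{with }\pi_{j,t,l}\in[0,1].
\end{equation}
Put $\omega_{j,i}=z(W_{j+1},p+v_i)-z(W_j,p+v_i)-\cL(W_{j+1}-W_j)$. Taking absolute values coordinatewise, define
\[
\zeta=\sum_i|z(W_0,p+v_i)-z-\xi_i|+\sum_{j<T'}\sum_i|\omega_{j,i}|+\sum_{j<T'}\sum_{l\in[H]}\big|(\cL X_j^l)_{S(W_j)^c}\big|.
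\]
Each of the three sums has $\nk\cdot$-norm $\tO(\delta\beta)$. This follows from Lemma~\ref{lem:value} for the first, from \eqref{eq:zlin} and Step 2 for the second, and from Lemma~\ref{lem:gradient} and \eqref{eq:path} for the third.

Suppose neuron $r$ is split for the first time at step $t\le T'$. Telescoping gives
\[
z(W_t,p+v_i)=z(W_0,p+v_i)+\cL(W_t-W_0)+\sum_{j<t}\omega_{j,i}.
\]
Since $r\notin S(W_j)$ for $j<t$, this identity and \eqref{eq:comb} imply $Z_r(W_t)\le\zeta_r$. By Lemma~\ref{lem:count}, at most $Ck_0\lambda^{-4}$ neurons are split at any time up to $T'$. Lemma~\ref{lem:value} and \eqref{eq:junk} then give $\Phi(W_t)\le C\epsilon_0\lambda^{-7}$ for all $t\le T'$.

Combining this with \eqref{eq:loss} and \eqref{eq:good}, we conclude that for all $t\le T'$,
\[
L_\cA(W_t)-L_*(W_*)\ge L(W_t)-L(W')\ge c\epsilon_0\lambda^{-6}-C\epsilon_0\lambda^{-7}>\epsilon_0\lambda^{-7}=\epsilon.
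\]
The events used do not depend on $\alpha$, and they fail with probability at most $2e^{-10k}+e^{-c\lambda^2}\le1/m$.
\end{proof}

\end{document}
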